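# Adapting to Unobserved Curvature: Logarithmic Regret at a Factorial Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization when the curvature of the losses varies from round to round and the player sees only one gradient per round. Suppose that the running average of the curvature never falls below a fraction $1/\kappa$ of its largest allowed value. A player who is told the curvature can guarantee regret of order $\kappa\log T$. We show that logarithmic regret remains possible without this information, for every $\kappa$ and in every dimension, and that the optimal coefficient of $\log T$ is $\kappa^{(1/2+o(1))\kappa}$. The upper bound holds for a deterministic player who does not know $\kappa$. As a consequence we locate all the intermediate rates: the minimax regret is $T^{\alpha+o(1)}$ when $\kappa\sim2\alpha\log T/\log\log T$ and $0<\alpha\le1/2$. We also give an explicit algorithm with regret $\kappa^{O(\kappa)}\log T$, which extends to other norms.

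## 1 Introduction

Online convex optimization is played for $T\ge2$ rounds on a compact convex set $K\subset\mathbb R^d$ of diameter $D>0$. In round $t$ the player picks $x_t\in K$. The adversary sees this choice and answers with a convex loss $f_t$. The player is judged by the regret

$$\mathcal R_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in K}\sum_{t=1}^Tf_t(u).$$

Gradient descent has regret $O(\sqrt T)$ on convex losses [2], and $O(\log T)$ when all losses share a positive strong convexity parameter [3]. Bartlett, Hazan and Rakhlin [1] showed that what matters is the *accumulated* curvature. Their Adaptive Online Gradient Descent has logarithmic regret whenever the running average of the parameters $H_t$ stays bounded below, even if most losses are linear. When the average decays, it attains rates between $\log T$ and $\sqrt T$. Matching lower bounds appear in [4, 5], and extensions to nonconvex losses and to bandit feedback in [5, 6]. All these algorithms must be given $H_t$, or the whole function $f_t$, after each round.

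Universal algorithms such as MetaGrad [7] and Maler [8] need only the gradient at $x_t$, but their logarithmic bounds ask for curvature in nearly every round. Kamijima and Ito [9] bound the regret of such algorithms by $O(\log T+\sqrt{k\log T})$ when $k$ rounds lack curvature, and Asgari [10] gives a related bound in terms of the total shortfall of curvature. If a constant fraction of the losses is linear, these guarantees are no better than $\sqrt T$.

Can accumulated curvature be exploited by a player who never observes it? We show that it can, and we determine the cost.

To state the results, assume that the losses have subgradients of norm at most $G$, and let $g_t$ be the subgradient at $x_t$ that is shown to the player. Fix a cap $0<L\le2G/D$. (No $G$-Lipschitz function on $K$ is more than $2G/D$-strongly convex.) Let $H_t\in[0,L]$ be any number for which

$$f_t(u)\ge f_t(x_t)+g_t^\top(u-x_t)+\frac{H_t}2\|u-x_t\|^2\qquad\text{for all }u\in K.\tag{1}$$

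Write $H_{1:t}=\sum_{s\le t}H_s$, and similarly $g_{1:t}$. Define

$$\kappa(H)=\max_{t\le T}\frac{Lt}{H_{1:t}}\in[1,\infty].$$

With the $H_t$ revealed, Theorem 2.1 of [1] gives $\mathcal R_T\le\frac{G^2}{2L}\kappa(H)(1+\ln T)$. Our player knows $K,G,L,T$ and observes only the vectors $g_t$.

**Theorem 1.1.** *For every $\epsilon>0$ there is a deterministic player such that on every sequence of losses, with $\kappa=\kappa(H)$,*

$$\mathcal R_T\le C_\epsilon\frac{G^2}L\min\left\{\kappa^{(1/2+\epsilon)\kappa}\ln T,\ T^{1/2+\epsilon}\right\}.$$

*The constant $C_\epsilon$ depends only on $\epsilon$.*

The exponent $\kappa/2$ cannot be improved on any domain.

**Theorem 1.2.** *Suppose $LD\le G/4$ and let $\epsilon>0$. Let $\kappa$ be large enough in terms of $\epsilon$ and $G/(LD)$, and let $T\ge\kappa^\kappa$. Against every player there is an adversary, using quadratic losses with $\kappa(H)\le\kappa$, for which*

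$$\mathbb E\,\mathcal R_T\ge\frac{G^2}L\,\kappa^{(1/2-\epsilon)\kappa}\ln T.$$

*This holds even if the player is randomized, knows $\kappa$, and observes the values $f_t(x_t)$.*

The key technique is to turn the game into a question about martingales. In effect, the adversary steers the player along a martingale that ends at the comparator. It places the curvature in rounds where the player already stands at the comparator, so that the curvature is of no help. A point remains a candidate comparator only while it has been visited in a $1/\kappa$ fraction of the rounds, so there are at most $\kappa$ candidates. A martingale cannot visit an extreme candidate and then leave it. Hence the two extreme candidates expire each time the clock is multiplied by $\kappa$, and the adversary can maintain uncertainty while time grows by a factor of $\kappa^{\kappa/2}$. The main work is to make this argument hold when visits are only approximate and $\kappa$ depends on the outcome.

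The use of martingales to describe minimax regret follows [11], and the passage from a martingale inequality to a strategy follows the Burkholder method of [12]. The variation of a martingale plays a similar role in repeated games with incomplete information [13]. In our setting the player's own moves enter the payoff, which we handle by a fixed point in the spirit of defensive forecasting [14].

The player of Theorem 1.1 is defined by backward induction, and we make no claim that it is efficient. Section 5 gives a simple algorithm for known $\kappa$, with a larger constant in the exponent.

## 2 Preliminary results

A *scenario* consists of a finitely valued martingale $M_1,\dots,M_{T+1}$ in $K$ and a sequence $H\in[0,L]^T$ that may depend on the entire path. We write $u=M_{T+1}$, let $\mathbb E_t$ and $\Pr_t$ denote conditioning on $M_1,\dots,M_t$, and put

$$\mathcal V=\sum_{t=1}^T\|M_{t+1}-M_t\|,\qquad\mathcal S=\sum_{t=1}^TH_t\|M_t-u\|^2.$$

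The following theorem shows that these two quantities govern the game in both directions.

**Theorem 2.1.**

*(a) Let $\beta:[0,L]^T\to[0,\infty)$. Suppose every scenario satisfies $G\,\mathbb E\mathcal V\le\mathbb E[\mathcal S/2+\beta(H)]$. Then some deterministic player guarantees $\mathcal R_T\le\beta(H)$.*

*(b) Suppose $LD\le G/4$. For every scenario and every player, there is an adversary using quadratic losses, with curvatures drawn from the scenario, for which $\mathbb E\mathcal R_T\ge\frac G4\mathbb E\mathcal V-\mathbb E\mathcal S$.*

*Proof.* (a) Define

$$W_{T+1}(x_1,\dots,x_T,u)=\inf_{H\in[0,L]^T}\Big\{\frac12\sum_tH_t\|x_t-u\|^2+\beta(H)\Big\}.$$

For $t=T,\dots,1$, let $U_t(x_1,\dots,x_t;\cdot)$ be the convex envelope on $K$ of

$$y\mapsto W_{t+1}(x_1,\dots,x_t,y)-G\|y-x_t\|,$$

and let $W_t(x_1,\dots,x_t)=U_t(x_1,\dots,x_t;x_t)$.

By Carathéodory's theorem, the convex envelope of a bounded lower semicontinuous function on $K$ is lower semicontinuous, and each of its values is attained by a finite mixture. By backward induction, $U_t$ is therefore bounded, lower semicontinuous in $y$, and Lipschitz in $x_1,\dots,x_t$ uniformly in $y$. Composing the optimal mixtures gives a martingale started at any $x$ with

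$$W_1(x)=\mathbb E[W_{T+1}(M_1,\dots,M_{T+1})-G\mathcal V].$$

Choosing a nearly minimizing $H$ for each path and using the hypothesis, we find that $W_1\ge0$.

In round $t$ the player chooses a point satisfying

$$x_t\in\arg\min_{y\in K}\big\{g_{1:t-1}^\top y+U_t(x_1,\dots,x_{t-1},x_t;y)\big\}.$$

As a function of $x_t$, the right side has nonempty convex values and a closed graph, so Kakutani's theorem provides such a point. For every $y\in K$,

$$\begin{aligned}g_{1:t}^\top y+W_{t+1}(x_1,\dots,x_t,y)&\ge g_t^\top x_t+g_{1:t-1}^\top y+U_t(x_1,\dots,x_t;y)\\&\ge g_t^\top x_t+g_{1:t-1}^\top x_t+W_t(x_1,\dots,x_t).\end{aligned}$$

Take $y=x_{t+1}$ for $t<T$ and $y=u$ for $t=T$, and sum. This gives $\sum_tg_t^\top(x_t-u)\le W_{T+1}(x_1,\dots,x_T,u)$ for every $u\in K$. Inequality (1) completes the proof.

(b) The adversary draws the scenario in advance. Let $v_t$ and $\xi_t$ be the unit vectors along $x_t-M_t$ and $M_{t+1}-M_t$, taken to be zero when these differences vanish. The adversary plays

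$$f_t(x)=g_t^\top(x-x_t)+\frac{H_t}2\|x-x_t\|^2,\qquad g_t=\frac G4\big(v_t-\xi_t+\mathbb E_t\xi_t\big).$$

The gradient of $f_t$ has norm at most $3G/4+LD\le G$ on $K$, and $f_t(x_t)=0$. The move $x_t$ depends only on $M_1,\dots,M_t$ and the player's own randomness. By the martingale property,

$$\mathbb E\,g_t^\top(x_t-u)=\mathbb E\,g_t^\top(x_t-M_{t+1})=\frac G4\,\mathbb E\big[\|x_t-M_t\|+\|M_{t+1}-M_t\|\big].$$

Also $\frac{H_t}2\|x_t-u\|^2\le LD\|x_t-M_t\|+H_t\|M_t-u\|^2$. Subtracting and summing over $t$ proves the claim. $\square$

Besides Doob's maximal inequalities, we will use Burkholder's inequality [15]. For a martingale in a Hilbert space and $1<p\le2$, it states that

$$\Big\|\Big(\sum_{t=n}^T\|M_{t+1}-M_t\|^2\Big)^{1/2}\Big\|_{L^p}\le\frac1{p-1}\,\big\|M_{T+1}-M_n\big\|_{L^p}.\tag{2}$$

## 3 Adapting to unobserved curvature

Suppose a real martingale must end near one of $q$ listed points, and must come near its endpoint in every stage. The next lemma shows that it has essentially stopped moving after slightly more than $q/2$ stages.

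Let $M_1,\dots,M_{T+1}=u$ be a real martingale on a finite filtered space, with every event measurable at time $T+1$. Fix integer times $t_{-1}<t_0<\dots<t_J=n\le T$, and call $(t_{j-1},t_j]$ *stage $j$*. Let $I_j$ be the smallest interval containing the values of $M$ in stage $j$, and let $Z=\max_{t>t_{-1}}|u-M_t|$.

**Lemma 3.1.** *Let $\mathcal L$ be a nonempty set of at most $q$ real numbers, determined at time $t_0$. Suppose a random variable $\Delta\ge0$ and an event $A$ satisfy*

$$\operatorname{dist}(u,I_j)\le\Delta\ \text{ for }0\le j\le J,\qquad\operatorname{dist}(u,\mathcal L)\le\Delta\ \text{ outside }A.\tag{3}$$

*Let $\sigma>0$ and $B\ge90$, and let $m\ge1$ be an integer with $J\ge q/2+4m+1$. Let $\mathcal G$ be the event that*

$$|u-M_n|>\sigma,\qquad Z\le B^m\sigma,\qquad\max_t\mathbb E_t\Delta\le\sigma B^{-3},\qquad\max_t{\Pr}_t[A]\le B^{-3}.$$

*Then $\Pr[\mathcal G]\le2(J\pi)^m$, where $\pi=20(m+3)(\log_2B)/B$.*

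*Proof.* Put $r_j=\min_{i\le j}\max I_i$, $l_j=\max_{i\le j}\min I_i$ and $w_j=r_j-l_j$. The sequences $r_j$, $-l_j$ and $w_j$ are nonincreasing. By (3),

$$l_j-\Delta\le u\le r_j+\Delta.$$

Conditioning at time $n$ shows that on $\mathcal G$ both $u$ and $M_n$ lie between $l_J-\sigma B^{-3}$ and $r_J+\sigma B^{-3}$. Hence

$$\sigma/2\le w_J\le w_0\le2B^m\sigma\qquad\text{on }\mathcal G.\tag{4}$$

*Walls.* Let $\phi_j(a)=a-B(a-r_j)_+$. Define the *right wall* $a_j$ as the largest maximizer of $\phi_j$ over $\mathcal L$, and let $b_j=\phi_j(a_j)\le\min(a_j,r_j)$. Since $\phi_j-\phi_{j+1}$ is a nondecreasing function, $a_{j+1}\le a_j$.

Outside $A$, some $a\in\mathcal L$ lies within $\Delta$ of $u$. It satisfies $a\le r_j+2\Delta$, so $b_j\ge\phi_j(a)\ge u-3B\Delta$. On $A$ we still have $u\le r_j+\Delta$. It follows that

$$N^j_t=\mathbb E_t\big[b_j-u+3B\Delta+(r_j-b_j)\mathbf 1_A\big]+\sigma B^{-2},\qquad t\ge t_j,$$

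is a martingale bounded below by $\sigma B^{-2}$.

On $\mathcal G$, the conditions at time $T+1$ say that $A$ fails and $\Delta\le\sigma B^{-3}$. So $b_j\ge l_j-4\sigma B^{-2}$, and (4) gives $r_j-b_j\le2w_j$. With $e_j=9w_j/B^2$, we obtain

$$b_j-M_t\le N^j_t\le b_j-M_t+e_j\qquad\text{on }\mathcal G.\tag{5}$$

*A wall that does not move forces a rare event.* Call $j\in\{0,\dots,J-2\}$ a *right stall* if $a_{j+1}=a_j$ and $w_{j+2}\ge w_j/B$. Suppose that $\mathcal G$ holds and $j$ is a right stall. Put $h=(b_j-r_{j+1})_+$, and note that $h\le w_j$. Then

$$b_j-b_{j+1}=B\big(\min(a_j,r_j)-\min(a_j,r_{j+1})\big)\ge Bh.$$

At some time $s$ in stage $j+1$ we have $M_s\ge r_{j+1}$, and so

$$N^j_s\le h+e_j\le4B^m\sigma.$$

Positivity of $N^{j+1}$ during stage $j+2$, together with (5), gives $r_{j+2}\le b_{j+1}+e_j$. At some time $t$ in that stage, $M_t\le l_{j+2}=r_{j+2}-w_{j+2}$. Therefore

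$$N^j_t\ge b_j-b_{j+1}-e_j+\frac{w_j}B\ge Bh+\Big(\frac B9-1\Big)e_j\ge\frac B{10}N^j_s.$$

Let $F_j$ be the event that there are times $t_j<s\le t\le t_{j+2}$ with $N^j_s\le4B^m\sigma$ and $N^j_t\ge\frac B{10}N^j_s$. We have shown that on $\mathcal G$ a right stall at $j$ implies $F_j$.

The possible values of $N^j_s$ are covered by at most $(m+3)\log_2B$ dyadic intervals $(v/2,v]$. After a nonnegative martingale first takes a value at most $v$, it reaches $Bv/20$ with probability at most $20/B$. Thus $\Pr_{t_j}[F_j]\le\pi$. The event $F_j$ is determined at time $t_{j+2}$, so any $m$ such events with distinct indices of equal parity occur together with probability at most $\pi^m$. Left walls and left stalls are defined by reflection, and obey the same bound.

*Counting.* Assume $\mathcal G$. Each change of the right wall discards a new list point larger than $a_J$. Such a point exceeds $r_J$, because $\phi_J$ is increasing up to $r_J$. Likewise, each change of the left wall discards a new point below $l_J$. Since $l_J<r_J$, one of the two walls changes at most $q/2$ times.

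By (4), at most $m$ indices of each parity have $w_{j+2}<w_j/B$. So one side has at least $J-1-q/2-2m\ge2m$ stalls, and $m$ of them have equal parity. A union bound over the side and the indices proves the lemma. $\square$

The lemma has no dependence on $\kappa$. To obtain adaptivity, we choose the list size $q$ according to the size of the deviation that we want to rule out.

*Proof (of Theorem 1.1).* Rescale so that $G=L=1$ and $D\le2$. We assume $\epsilon\le1/100$ and prove the bound with $15\epsilon$ in place of $\epsilon$. Throughout, $C$ denotes constants that depend only on $\epsilon$.

Fix a scenario, so that $\kappa=\kappa(H)$ is a random variable. Let $n$ range over the powers of two in $[1,T]$, and put

$$p=1+\epsilon,\qquad X_n=\sqrt n\,\|u-M_n\|,\qquad\Sigma=\sum_n\mathbb EX_n^p,\qquad\psi=\min\big\{\kappa^{(1/2+15\epsilon)\kappa},\,T^{1/2+6\epsilon}\big\}.$$

Applying Cauchy–Schwarz to the rounds in $[n,2n)$ and then (2), we get

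$$\mathbb E\mathcal V\le\epsilon^{-1}\sum_n(\mathbb EX_n^p)^{1/p}\le\epsilon^{-1}(\Sigma+1+\log_2T).$$

Since $\psi\ge1$, by Theorem 2.1(a) it suffices to prove

$$\Sigma\le\frac\epsilon2\,\mathbb E\mathcal S+C\ln T\cdot\mathbb E\psi.\tag{6}$$

*Parameters.* For each integer $q\ge q_0$, let $Q$ be the least power of two with $Q\ge12q/\epsilon$, and set

$$z=q^q,\quad y_q=z^{1/2+10\epsilon},\quad B=z^\epsilon,\quad m=\lceil4/\epsilon\rceil,\quad J=\lceil q/2\rceil+4m+1,\quad\Gamma=Q^{J+1}.$$

As $q\to\infty$ we have $\Gamma=z^{1/2+o(1)}$, $y_{q+1}=y_qz^{o(1)}$ and $J\pi=B^{-1+o(1)}$. So for $q_0$ large in terms of $\epsilon$,

$$B\ge90,\qquad\Gamma\le z^{1/2+\epsilon},\qquad y_{q+1}^p\le z^{1/2+11\epsilon}\le z,\qquad2(J\pi)^m\le z^{-2}.$$

We start from

$$\mathbb EX_n^p\le y_{q_0}^p+\sum_{q\ge q_0}y_{q+1}^p\Pr[X_n>y_q].\tag{7}$$

Since $X_n\le2\sqrt n$, only those $q$ with $y_q<2\sqrt n$ contribute, and we consider no others. There are $O(\ln T)$ of them. Each has $z\le4T$ and $\Gamma\le n$, so $n'=n/\Gamma$ is again a power of two in $[1,T]$.

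*Applying the lemma.* Fix $n$ and $q$. Let $\theta$ be an independent standard Gaussian vector. For each value of $\theta$ we apply Lemma 3.1 to $\bar M_t=\theta^\top M_t$, with $\bar u=\theta^\top u$, $t_j=nQ^{j-J}$ and $\sigma=y_q/(2\sqrt n)$. Note that $t_{-1}=n'$.

Sort the values of $\bar M$ in stage 0, and let $\mathcal L$ consist of every $\lceil t_0/q\rceil$-th one. Then $1\le|\mathcal L|\le q$, and an interval that misses $\mathcal L$ contains fewer than $t_0/q$ of the values. Put

$$S=\sum_{n'<t\le n}H_t(\bar M_t-\bar u)^2,\qquad\Delta=\sqrt{S/n'}+Z\,\mathbf 1\{\kappa>Q/2\},\qquad A=\{\kappa>(1-\epsilon)q\}.$$

We check (3). If $\kappa>Q/2$, its first part holds because $\Delta\ge Z$. If $\kappa\le Q/2$, stage $j$ carries total curvature at least $2t_j/Q-t_{j-1}\ge n'$, so $n'\operatorname{dist}(\bar u,I_j)^2\le S$. Outside $A$, the rounds of stage 0 with $|\bar M_t-\bar u|\ge\operatorname{dist}(\bar u,\mathcal L)$ carry total curvature at least

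$$\frac{t_0}{(1-\epsilon)q}-\frac{t_0}Q-\frac{t_0}q\ge\frac{t_0}Q=n',$$

so $n'\operatorname{dist}(\bar u,\mathcal L)^2\le S$.

A standard normal variable exceeds $1/2$ in absolute value with probability more than $1/2$. The lemma and Doob's weak-type inequalities, averaged over $\theta$, therefore give

$$\frac12\Pr[X_n>y_q]\le z^{-2}+\Pr[Z>B^m\sigma]+\frac{4B^6}{n'\sigma^2}\mathbb ES+B^3\Pr[A]+\frac{2B^3}\sigma\mathbb E\big[Z\,\mathbf 1\{\kappa>Q/2\}\big].$$

*Summing the terms.* Let $Y=\sqrt{n'}\,Z$. Doob's $L^p$ inequality gives $\mathbb EY^p\le C\,\mathbb EX_{n'}^p$. We multiply each of the five terms by $y_{q+1}^p$ and bound the results in order.

1. The first is at most $1/z$.

2. The event $Z>B^m\sigma$ implies $Y>z^4$, so the second is at most $z^{-1}\mathbb EY^p$.

3. The third equals $16\,y_{q+1}^pB^6\Gamma y_q^{-2}\,\mathbb ES\le16z^{-2\epsilon}\,\mathbb ES$. Each round lies in $(n',n]$ for at most $\log_2\Gamma$ values of $n$. Hence the sum of $\mathbb ES$ over $n$ is at most $\log_2\Gamma\cdot\mathbb E\mathcal S$.

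4. The fourth is at most $\mathbb E[z^{1/2+14\epsilon}\mathbf 1_A]$. On $A$ we have $q<\kappa/(1-\epsilon)$. Also $z^{1/2+14\epsilon}=y_qz^{4\epsilon}\le CT^{1/2+4\epsilon}$. So the sum over $q$ is at most $C\,\mathbb E\psi$.

5. The fifth is at most $\mathbb E[4z^{4\epsilon}\sqrt n\,Z\,\mathbf 1\{\kappa>Q/2\}]$. On a path with $\kappa>Q/2\ge6q/\epsilon$,
$$4z^{4\epsilon}\sqrt n\,Z\le zY\le z^{-1}Y^p+z^{1+2/\epsilon}\le z^{-1}Y^p+\kappa^{\kappa/2}.$$
On any fixed path, $Z$ is a maximum of at most $T$ absolute values of centered Gaussians with variance at most 4. So the average of $4z^{4\epsilon}\sqrt n\,Z$ over $\theta$ is also at most $CT^{1/2+5\epsilon}$. Using the better bound on each path, the fifth term is at most
$$z^{-1}\mathbb EY^p+\mathbb E\big[\mathbf 1\{\kappa>Q/2\}\min\{\kappa^{\kappa/2},CT^{1/2+5\epsilon}\}\big].$$
The indicator is nonzero for at most $\min\{\kappa,C\ln T\}$ values of $q$. So the last expectation sums over $q$ to at most $C\,\mathbb E\psi$.

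Substituting in (7) and summing over $n$,

$$\Sigma\le(y_{q_0}^p+C\,\mathbb E\psi)(1+\log_2T)+C\sum_{q\ge q_0}\big(z^{-1}\Sigma+z^{-2\epsilon}\log_2\Gamma\cdot\mathbb E\mathcal S\big),$$

where $C$ does not depend on $q_0$. Both series in $q$ converge. Choose $q_0$ so that the coefficient of $\Sigma$ on the right is at most $1/2$ and that of $\mathbb E\mathcal S$ is at most $\epsilon/4$. Since $\Sigma$ is finite, (6) follows. $\square$

## 4 Optimality and intermediate rates

We now build a scenario that gives up its candidates two at a time, as slowly as Lemma 3.1 permits.

*Proof (of Theorem 1.2).* Identify a segment of length $D$ in $K$ with $[-D/2,D/2]$. Fix $\gamma\in(0,1/10)$ and let $\kappa$ be large. Let $N$ be the largest odd integer not exceeding $\kappa/(1+2\gamma)$, and put

$$k=\lfloor(1/2-\gamma)N\rfloor,\qquad\Lambda=\gamma^2\kappa/4,\qquad s=\lceil\log_{1+\gamma}\Lambda\rceil,\qquad\Theta=\lfloor\kappa^{\kappa/2}\rfloor.$$

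*One block.* A block with starting time $\tau\ge N/\gamma$ and scale $\delta$ is a martingale that equals zero through round $\tau$. It then tries to follow a fixed route among $0$ and the points $\pm\rho_i$, where $\rho_i=\delta(32s)^{-i}$ for $0\le i\le k$.

The route has levels $i=1,\dots,k$, and each level is a sequence of sweeps. A sweep that begins after round $t$ has $N$ slots of $\lceil\gamma t/N\rceil$ rounds each, so it lasts between $\gamma t$ and $2\gamma t$ rounds. In level $i$ it visits

$$\rho_i,\ -\rho_i,\ \rho_{i+1},\ -\rho_{i+1},\ \dots,\ \rho_k,\ -\rho_k,\ 0$$

in this order. Every point after the first two receives one slot. The points $\pm\rho_i$ share the remaining slots equally, so each receives at least $\gamma N$. A level ends with the first sweep that brings the clock to at least $\Lambda$ times its value at the start of the level. Thus a level has at most $s$ sweeps and multiplies the clock by at most $2\Lambda$.

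When the route moves from $y$ to $y'$ in level $i$, the martingale jumps either to $y'$ or to the one of $\pm\rho_{i-1}$ on the other side of $y$. The probabilities are those that preserve the mean. In the second case the martingale stays there forever, and this happens with probability at most $2|y'-y|/\rho_{i-1}$. A sweep travels a distance of at most $8\rho_i$. So the martingale leaves the route during a given level with conditional probability at most $16s\rho_i/\rho_{i-1}=1/2$.

Suppose it completes level $k$, which ends at $0$ in some round $n\ge\Lambda^k\tau$. It then takes $n$ steps of a symmetric random walk with step $\rho_k/\lceil\sqrt{2n}\rceil$, absorbed at $\pm\rho_k$. One more mean-preserving jump takes it to $\pm\rho_k$, where it stays. By Kolmogorov's inequality, the walk avoids absorption with probability at least $1/2$. The expected variation of the block is therefore at least

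$$2^{-k}\,\frac{\rho_k\sqrt n}4\ge a\,\delta\sqrt\tau,\qquad\text{where }a=\frac14\Big(\frac{\sqrt\Lambda}{64s}\Big)^k.\tag{8}$$

The block is constant from round $2n+1\le3(2\Lambda)^k\tau\le\Theta\tau/2$ onward.

*The scenario.* Take independent blocks $M^b$, for $b=1,\dots,\lfloor\log_\Theta T\rfloor-1$, with

$$\tau_b=\Theta^b,\qquad\delta_b=\frac{Ga}{8L\sqrt{\tau_b}}.$$

Since $T\ge\Theta^2$, there are at least $\frac13\log_\Theta T$ blocks. Let $u_b$ be the final value of $M^b$, and let $M=\sum_bM^b$. As $a^2\le\kappa^k=o(\Theta)$, we have $\sum_b\delta_b\le D/2$ for large $\kappa$, so $M$ stays in $K$. Set $H_t=L$ if $M^b_t=u_b$ for every $b$ with $\tau_b<t$, and set $H_t=0$ otherwise.

We claim that $H_{1:t}\ge Lt/\kappa$ on every path. This is clear for $t\le\tau_1$. Consider block $b$. All rounds in $(\tau_b/2,\tau_b]$ have $H_t=L$, so $H_{1:\tau_b}\ge L\tau_b/2$. Suppose $u_b=\pm\rho_i$, which means that the block follows the route through level $i$. Let $t'$ be the last round of that level, with $t'=\tau_b$ if $i=0$.

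Each sweep up to time $t'$ spends at least one of its $N$ slots at $u_b$. So $H_{1:t}\ge Lt/N$ at the start of each such sweep, and the claim holds during the sweep because $(1+2\gamma)N\le\kappa$. Next,

$$H_{1:t'}\ge L\gamma^2t'/2=L\cdot2\Lambda t'/\kappa.$$

For $i\ge1$ this follows by counting the slots at $u_b$ in the last sweep of level $i$. For $i=0$ it follows from the bound on $H_{1:\tau_b}$. The claim therefore holds up to time $2\Lambda t'$, by which time the block has stopped at $u_b$. From then on $H_t=L$ until the next block starts or the game ends. This proves the claim.

Whenever $H_t=L$, we have $u-M_t=\sum_{b:\tau_b\ge t}u_b$. The $u_b$ are independent and centered, with $|u_b|\le\delta_b$. Hence $\mathbb E\mathcal S\le L\sum_b\tau_b\delta_b^2$. The blocks move at disjoint times, so Theorem 2.1(b) and (8) give

$$\mathbb E\mathcal R_T\ge\sum_b\Big(\frac G4a\,\delta_b\sqrt{\tau_b}-L\tau_b\delta_b^2\Big)\ge\frac{G^2a^2}{64L}\cdot\frac{\ln T}{3\ln\Theta}.$$

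Finally, $s=O_\gamma(\ln\kappa)$, so

$$\ln a^2=\Big(\frac{1/2-\gamma}{1+2\gamma}-o(1)\Big)\kappa\ln\kappa.$$

Taking $\gamma$ small in terms of $\epsilon$ completes the proof. $\square$

For the corollaries, fix $K,G,L$ with $LD\le G/4$. Let $\mathcal R_T^*(\kappa)$ be the minimax expected regret with gradient feedback, against adversaries that always satisfy $\kappa(H)\le\kappa$.

**Corollary 4.1.** *For every finite $\kappa$, $\mathcal R_T^*(\kappa)=O(\log T)$. Both $\liminf_T\mathcal R_T^*(\kappa)/\ln T$ and $\limsup_T\mathcal R_T^*(\kappa)/\ln T$ equal $\kappa^{(1/2+o(1))\kappa}$ as $\kappa\to\infty$.*

*Proof.* Apply Theorems 1.1 and 1.2 with arbitrarily small $\epsilon$. $\square$

**Corollary 4.2.** *Let $\kappa$ depend on $T$, with $\kappa\ln\ln T/\ln T\to2\alpha\in[0,\infty]$.*

1. *If $\alpha=0$, then $\mathcal R_T^*(\kappa)\le T^{o(1)}$.*
2. *If $0<\alpha\le1/2$, then $\mathcal R_T^*(\kappa)=T^{\alpha+o(1)}$.*
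3. *If $\alpha>1/2$, then $\mathcal R_T^*(\kappa)=T^{1/2+o(1)}$.*

*For each $T$, one deterministic player attains all these rates without knowing $\kappa$.*

*Proof.* For finite $\alpha$ we have $\kappa^\kappa=T^{2\alpha+o(1)}$. The upper bounds follow from Theorem 1.1, with $\epsilon=\epsilon_T$ tending to zero so slowly that $C_\epsilon=T^{o(1)}$. For the lower bounds, take $0<\alpha'<\min\{\alpha,1/2\}$ and $\kappa'=2\alpha'\ln T/\ln\ln T$. For large $T$ we have $\kappa'\le\kappa$ and $(\kappa')^{\kappa'}\le T$. Theorem 1.2 then gives $\mathcal R_T^*(\kappa)\ge\mathcal R_T^*(\kappa')\ge T^{\alpha'-o(1)}$. $\square$

Thus the whole spectrum of rates found in [1] survives when curvature is unobserved, but it is compressed into the range $\kappa\le\ln T/\ln\ln T$. At the end of this range, a player who sees $H_t$ has regret $o(\log^2T)$, while one who does not suffers $T^{1/2-o(1)}$.

For a deterministic player, the lower bound is realized by a fixed sequence of losses. For a randomized player, it relies on the adversary seeing $x_t$ before choosing $f_t$, as in the protocol of [1].

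## 5 An explicit algorithm for different norms

Let $\|\cdot\|$ now be any norm such that $\frac12\|\cdot\|^2$ is $\nu$-strongly convex with respect to it, where $0<\nu\le1$. The $\ell_p$ norm with $1<p\le2$ has $\nu=p-1$. We read (1) in this norm and assume $\|g_t\|_*\le G$.

The algorithm follows the regularized leader (see [16]) around a center $c$. It first records its own distances from $c$. It then lowers a soft barrier through the quantiles of these distances, and locks the barrier as soon as the gradients push the iterate across it. Its regularizer is

$$\Psi(x)=\frac\lambda2\|x-c\|^2+\frac{\lambda'}2\big(\|x-c\|^2-r^2\big)_+.$$

*Locking* freezes $r$ and removes the positive-part operation from this formula for the rest of the block.

---

**Algorithm 1** Descending Barrier

1. Input $L,\kappa,\nu$. Set $\mu=L/\kappa$, $q=\lceil4\kappa\rceil$, $\Gamma=q^q$ and $\eta=\nu/(12\Gamma)$.
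2. Play any $x_1\in K$ and set $c=x_1$.
3. For blocks $b=0,1,\dots$:
   - Set $\lambda=\nu^3\mu\Gamma^{b-3}/576$, $\lambda'=2\Gamma\lambda/\nu$, $v=0$ and $r=\infty$, and unlock.
   - For stages $i=0,\dots,q-1$:
     - If $i\ge1$ and the barrier is unlocked, set $r=(1-2\eta)s_i$. Here $s_i$ is the $(i\Gamma^b)$-th largest of the distances $\|x_t-c\|$ in stage 0.
     - For $t\in(q^i\Gamma^b,q^{i+1}\Gamma^b]$: play $x_t=\arg\min_{x\in K}\{v^\top x+\Psi(x)\}$, lock if $\|x_t-c\|>r$, and add $g_t$ to $v$.
   - If the barrier is unlocked, set $r=0$.
   - Replace $c$ by $\arg\min_{x\in K}\{v^\top x+\Psi(x)\}$.

---

In the Euclidean case each minimizer is the projection of $c-v/\zeta$ onto $K$ for some $\zeta\in[\lambda,\lambda+\lambda']$, so a round requires only a one-dimensional search. The algorithm does not need $T$, $G$ or $D$.

**Theorem 5.1.** *If $\kappa(H)\le\kappa$, the regret of Algorithm 1 satisfies*

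$$\mathcal R_T\le\frac{G^2}\mu\Big(1+288\,\nu^{-4}q^{4q}\,\lceil\log_\Gamma T\rceil\Big).$$

*Proof.* Fix $u\in K$ and a block $b$, and let $\rho=\|u-c\|$. Sums below run over the rounds played in this block.

The quantity $\min_{x\in K}\{v^\top x+\Psi(x)\}$ starts at zero, and lowering $r$ cannot decrease it. Locking changes neither this minimum nor the minimizer, since the two convex objectives agree near $x_t$. By $\nu\lambda$-strong convexity, adding $g_t$ to $v$ changes it by at least $g_t^\top x_t-G^2/(2\nu\lambda)$. At the end of a complete block, $\Psi$ is $\nu\lambda'$-strongly convex. Writing $c'$ for the next center and $r$ for the last radius, we obtain

$$\sum_tg_t^\top(x_t-u)\le\frac\lambda2\rho^2+\frac{\lambda'}2(\rho^2-r^2)_+-\frac{\nu\lambda'}2\|u-c'\|^2+\frac{\Gamma^{b+1}G^2}{2\nu\lambda}.\tag{9}$$

For an unfinished block the same holds without the negative term.

We claim that

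$$\lambda'(\rho^2-r^2)_+\le\lambda\rho^2+\sum_tH_t\|x_t-u\|^2.\tag{10}$$

If $r\ge(1-3\eta)\rho$, the left side is at most $6\eta\lambda'\rho^2=\lambda\rho^2$. So assume $r<(1-3\eta)\rho$, in which case stage 0 is complete. After any $\Gamma^b$ of its rounds are removed, a complete stage $i$ still carries curvature at least

$$\mu q^{i+1}\Gamma^b-2Lq^i\Gamma^b\ge\mu\Gamma^b/2.$$

Since $\lambda'=\mu\Gamma^b\eta^2/2$, it suffices to find a complete stage in which all but $\Gamma^b$ rounds have $\|x_t-u\|\ge\eta\rho$.

Let $I=[(1-\eta)\rho,(1+\eta)\rho]$. If $I$ contains no $s_i$, then it contains fewer than $\Gamma^b$ of the distances recorded in stage 0. By the triangle inequality, that stage will do. If instead $s_i\in I$, then

$$r<(1-3\eta)\rho\le(1-2\eta)s_i\le(1-\eta)\rho.$$

The radius has therefore descended below its value in stage $i$, so stage $i$ was completed without locking. Every iterate of that stage has $\|x_t-c\|\le(1-\eta)\rho$, and hence $\|x_t-u\|\ge\eta\rho$. This proves (10).

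Let $\lambda_b$ and $c_b$ denote the values in block $b$, and note that $\nu\lambda'/2=\lambda_{b+1}$. By (1), (9) and (10), the regret against $u$ in block $b$ is at most

$$\lambda_b\|u-c_b\|^2-\lambda_{b+1}\|u-c_{b+1}\|^2+288\,\nu^{-4}\Gamma^4G^2/\mu,$$

again without the negative term if the block is unfinished. The distance terms telescope over the $\lceil\log_\Gamma T\rceil$ blocks, leaving at most $\lambda_0\|u-x_1\|^2\le\frac\mu4\|u-x_1\|^2$. Since $H_1\ge\mu$, the first round contributes at most $G\|u-x_1\|-\frac\mu2\|u-x_1\|^2$. These two quantities add up to at most $G^2/\mu$. $\square$
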